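# Parity of the Dimension and Existence of Equilibria for Kohonen Strings with a Parabolic Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Kohonen strings with stimuli in $\mathbb R^d$ in two settings: $n\ge3$ units with a parabolic neighborhood function that is positive along the whole string, and three units with the two nearest neighbors. For every stimuli density with bounded support, the total index of the equilibria is $2$ if $d$ is odd and $0$ if $d$ is even. So in odd dimension an equilibrium with distinct weights always exists. In every even dimension we construct a positive, strictly log-concave density on the unit cube that has no such equilibrium, stable or unstable.

## 1 Introduction.

Benaïm, Fort and Pagès [1], [2] proved that the ordered one-dimensional Kohonen algorithm [8] converges *a.s.* to a unique equilibrium under a log-concavity assumption. They obtain uniqueness by counting indices: the ordered states have Euler characteristic $1$, and each equilibrium has index $1$. At the end of [1] they name the string in the unit square as the simplest remaining case, and point to the loss of absorbing sets and of monotonicity.

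We show that more is lost there: with log-concave stimuli and an admissible neighborhood function, the equilibrium itself may not exist. For the neighborhood functions treated below, the index count still makes sense in every dimension. It gives the Euler characteristic of the sphere $S^{d-1}$ of directions in which a straight string can point, and existence is guaranteed exactly when this number is nonzero.

We label the units symmetrically by $I:=\{-L,-L+1,\dots,L\}$, where $L:=\frac{n-1}2$. The stimuli $\omega^t$ are i.i.d. with a law $\mu$ of bounded support in $\mathbb R^d$. Given learning rates $\varepsilon_t\in\,]0,1[$, the weights $X^t=(X^t_i)_{i\in I}$ evolve as follows.

(i) Competition: $K^{t+1}$ is a unit $k$ minimizing $|\omega^{t+1}-X_k^t|$.

(ii) Cooperation: $X_i^{t+1}=X_i^t+\varepsilon_{t+1}\,\sigma(i-K^{t+1})(\omega^{t+1}-X_i^t)$ for every $i\in I$.

Our assumption on the neighborhood function is

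$$(\mathcal P)\equiv\begin{cases}\bullet\ \text{either } n\ge3,\ \sigma(k)=1-\eta k^2 \text{ with } 0<\eta<(n-1)^{-2}&\text{(parabolic case),}\\ \bullet\ \text{or } n=3,\ \sigma(k)=\mathbf 1_{\{|k|\le1\}}&\text{(two-neighbor case).}\end{cases}$$

An *assignment* for $x\in(\mathbb R^d)^I$ is a random pair $(\omega,K)$ such that $\omega$ has law $\mu$ and $K$ *a.s.* minimizes $k\mapsto|\omega-x_k|$. We call $x$ *balanced* if some assignment satisfies

$$\mathbb E[\sigma(i-K)(x_i-\omega)]=0\qquad\text{for all } i\in I.\tag{1}$$

Let $D$ be the set of states with pairwise distinct weights. An *equilibrium* is a balanced state in $D$. This excludes the *collapsed* state, where all weights equal the mean of $\mu$, which is trivially balanced.

If $\mu$ has a density and $x\in D$, the winner is *a.s.* unique. The left side of (1) then defines a continuous field $h=(h_i)$ on $D$. The O.D.E. of the algorithm is $\dot x=-h(x)$, and the equilibria are the zeros of $h$.

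## 2 Previous results

- *Dimension one.* Let $\sigma$ be nonincreasing and satisfy $(H_\sigma)$: $\sigma(k_0+1)<\sigma(k_0)$ for some $k_0\le\frac{n-1}2$. If $\mu$ has a strictly log-concave density on a bounded open interval, there is exactly one increasing equilibrium ([1, Proposition 1], [2]). We use this result, noting that $(\mathcal P)$ implies $(H_\sigma)$. Stability and cooperativity were studied in [5] and [12].

- *Higher dimension.* Without neighbors, equilibria are obtained by minimizing the quantization error. For product laws, Fort and Pagès [5] build equilibria from lower-dimensional ones. Ritter and Schulten [10] analyze the stationary state but, as the survey [3] observes, do not prove its existence in general.

  The two usual routes to existence are unavailable. The field $h$ is not a gradient [4], and its zeros need not minimize the extended distortion [11]. Nor is there an organized absorbing set in the basic planar cases [6].

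We know of no earlier existence theorem with neighbors for arbitrary densities in a dimension $d>1$, and of no earlier example of a density without equilibrium.

## 3 Existence of an equilibrium and parity of the dimension.

The argument has three parts:

– equilibria cannot disappear through a collision of weights when $\mu$ varies,

– for a radial reference law, they form a single sphere of straight strings,

– in even dimension, a small perturbation of that law removes the whole sphere.

The reference density is $f_0(\omega)\propto(1-|\omega|^2)_+^2$. Its marginal along any direction is $\varphi(y)\propto(1-y^2)_+^{(d+3)/2}$, which is strictly log-concave on $]-1,1[$. Let $\xi$ be the increasing one-dimensional equilibrium for $\varphi$. By uniqueness, $\xi_{-i}=-\xi_i$.

**Proposition 1** *Assume $(\mathcal P)$.*

*(i) Let laws $\mu_r$, supported in a common bounded set, converge weakly to a law $\mu$ with a density. If $x^r$ is an equilibrium for $\mu_r$, a subsequence of $(x^r)$ converges to an equilibrium for $\mu$.*

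*(ii) The equilibria for $f_0$ are the states $(\xi_iu)_{i\in I}$, $u\in S^{d-1}$. The one-dimensional equilibria for $\varphi$ are $\xi$ and $-\xi$, and both have index $1$.*

*(iii) If $d$ is even, some log-concave density supported in the unit ball has no equilibrium.*

By (i), the zero set of $h$ is a compact subset of $D$ whenever $\mu$ has a density. The Brouwer degree $\deg(h,D)$, which is the total index of the equilibria, is therefore well defined. We compute it with a classical congruence (see [9], applied to $\mathrm{id}-h$).

**Theorem 2** *Let a cyclic group of prime order $p$ act orthogonally on $\mathbb R^N$, with fixed subspace $F$. Let $U$ be open and invariant, and let $h:U\to\mathbb R^N$ be continuous and equivariant with compact zero set. Then $\deg(h,U)\equiv\deg(h|_{U\cap F},U\cap F)\pmod p$.*

**Theorem 3** *Assume $(\mathcal P)$. For every density with bounded support in $\mathbb R^d$,*
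$$\deg(h,D)=1+(-1)^{d-1}.$$
*In particular, an equilibrium exists if $d$ is odd.*

*Proof.* Along the segment $(1-s)\mu+sf_0$, the pairs $(s,x)$ with $x$ an equilibrium form a compact subset of $[0,1]\times D$, by Proposition 1(i). So we may assume that $\mu$ has density $f_0$.

Rotate by $2\pi/p$ in each of $\lfloor d/2\rfloor$ orthogonal planes, acting on all weights at once. If $d$ is even, $F$ does not meet $D$. If $d$ is odd, $F$ consists of the states on the remaining axis. There $h$ is the one-dimensional field for $\varphi$, which has degree $2$ by Proposition 1(ii). The claimed formula thus holds modulo every prime. $\square$

**Theorem 4** *Assume $(\mathcal P)$ and let $d$ be even. There is a law $\mu^*$ with a positive, analytic, strictly log-concave density on $[0,1]^d$ that has no equilibrium. No law on $[0,1]^d$ in some weak neighborhood of $\mu^*$ has one either.*

*Proof.* By Proposition 1(i), a density on a cube that has no equilibrium has a weak neighborhood of laws on that cube with no equilibrium. Take the density of Proposition 1(iii). Convolve it with a centered Gaussian of covariance $s\,\mathrm{Id}$, multiply by $e^{-s|\omega|^2}$, restrict to $[-1,1]^d$ and normalize. The result is positive, analytic and strictly log-concave. It converges weakly to the original law as $s\to0$, so it has no equilibrium for small $s$. A similarity carries it to $[0,1]^d$. $\square$

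**Corollary 5** *In the setting of Theorem 4, let the stimuli have law $\mu^*$.*

*(a) For every $X^0$ and all deterministic learning rates with $\sum_t\varepsilon_t=+\infty$, the probability that $X^t$ converges to a point of $D$ is zero. In the parabolic case, $X^t$ a.s. either has no limit or tends to the collapsed state.*

*(b) Almost surely, the empirical law of $\omega^1,\dots,\omega^T$ has no equilibrium for all large $T$. Hence the batch Kohonen algorithm on these data has no fixed point in $D$.*

## 4 Proofs

We translate each law so that $\mathbb E\omega=0$. Sections 4.1 to 4.4 treat the parabolic case, and Section 4.5 the two-neighbor case.

### 4.1 The shape of a balanced state

For an assignment, put
$$m:=\mathbb EK,\qquad W:=\mathbb E[K\omega],\qquad Z:=\tfrac12\mathbb E[K^2\omega],$$
$$P(s):=\mathbb E\,\sigma(s-K)=P(m)-\eta(s-m)^2 .$$
Here $\sigma$ is viewed as a polynomial on $\mathbb R$. On $[-L,L]$ we have $P\ge1-\eta(n-1)^2>0$. For every real $s$, $\mathbb E[\sigma(s-K)\omega]=2\eta(sW-Z)$. Thus (1) reads

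$$x_i=2\eta\,\frac{iW-Z}{P(i)}.\tag{2}$$

**Lemma 6** *A balanced state $x\neq0$ belongs to $D$. If moreover $W$ and $Z$ are linearly dependent, its weights are strictly ordered along a line through $0$.*

*Proof.* If $W$ and $Z$ are independent, no two of the vectors (2) are proportional. Otherwise $x_i=g(i)u$, with $|u|=1$, $g(s)=(as-b)/P(s)$ and $(a,b)=2\eta(u\cdot W,u\cdot Z)\ne0$.

Suppose that $g$ has no zero in $[-L,L]$. Changing the sign of $u$ if necessary, $g>0$ there. Let $c:=\min_Ig>0$. The function $as-b-cP(s)$ is strictly convex and nonnegative on $I$. So the minimum $c$ is reached at one unit or at two adjacent units. Write them as $s_0\pm\ell$, with $\ell\in\{0,\frac12\}$.

When $K$ is any other unit, $(K-s_0)^2>\ell^2$ and $u\cdot\omega\ge\frac12(g(K)+c)>0$. Hence
$$P(s_0)g(s_0)=\mathbb E[\sigma(s_0-K)\,u\cdot\omega]=-\eta\,\mathbb E\big[((K-s_0)^2-\ell^2)\,u\cdot\omega\big]\le0,$$
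a contradiction.

Therefore $g(s)=a(s-z)/P(s)$ with $a\neq0$ and $z\in[-L,L]$. By concavity, $P(s)+(z-s)P'(s)\ge P(z)>0$. So $g$ is strictly monotone on $[-L,L]$. $\square$

### 4.2 Proof of Proposition 1(i)

The weights $x^r_i$ are weighted means of the stimuli, so they are bounded. Along a subsequence, $x^r\to x$ and the assignments converge in law to a pair $(\omega,K)$. Both (1) and the identity $\mathbb E[\,|\omega-x_K|-\min_k|\omega-x_k|\,]=0$ pass to the limit. So $x$ is balanced, and by Lemma 6 it suffices to exclude $x=0$.

Suppose $x=0$. Then $W=Z=0$, that is,

$$\mathbb E[Q(K)\,\omega]=0\quad\text{for every polynomial $Q$ of degree at most }2.\tag{3}$$

Along a further subsequence, $(W_r,Z_r)/(|W_r|+|Z_r|)\to(\hat W,\hat Z)\neq0$. The winner for $x^r$ maximizes $x^r_k\cdot\omega-\frac12|x^r_k|^2$. Rescaling and passing to the limit as above, we find that $K$ *a.s.* maximizes
$$y_k\cdot\omega,\qquad y_k:=(k\hat W-\hat Z)/P(k).$$
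The $y_k$ are not all equal, since $n\ge3$ and $P$ has degree $2$.

It follows that $K$ takes at least four values with positive probability. Otherwise (3) gives $\mathbb E[\omega\mathbf 1_{K=k}]=0$ for all $k$, so $\mathbb E\max_ky_k\cdot\omega=0=\mathbb E\,y_j\cdot\omega$ for all $j$. All the $y_j\cdot\omega$ would then agree *a.s.*, which is impossible for a density.

We contradict this with a quadratic test function, in the manner of the classical proof of the four-vertex theorem. Reversing the labels if necessary, assume $m\le0$. Put $a:=\hat W\cdot\omega$ and $b:=\hat Z\cdot\omega$.

*Case $\hat W\ne0$.* Then $a\neq0$ *a.s.* Let $k_0$ be a unit nearest to $m$, and let $c:=\max_k y_k\cdot\omega$. The unit $K$ maximizes $ak-b-cP(k)$ over $I$, hence also $ak+c\eta(k-m)^2$.

- If $c\ge0$, then $K=L$ when $a>0$, and $K\in\{-L,L\}$ when $a<0$.
- If $c<0$, then $K$ is a unit nearest to $m+a/(2\eta|c|)$, so $a(K-k_0)\ge0$.

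In all cases $a(K-k_0)(L-K)\ge0$. This variable has mean zero by (3). So $K\in\{k_0,L\}$ *a.s.*, a contradiction.

*Case $\hat W=0$.* Then $b\ne0$ *a.s.* The unit $K$ is nearest to $m$ when $b>0$, and farthest from $m$ when $b<0$. Four values can occur only if $m=0$ and the values are $\pm\frac12,\pm L$. But then
$$\mathbb E[(K^2-\tfrac14)b]=(L^2-\tfrac14)\,\mathbb E[b\mathbf 1_{b<0}]<0,$$
contrary to (3). $\square$

### 4.3 Proof of Proposition 1(ii)

We have $\omega f_0(\omega)=-\nabla F_0(\omega)$, where $F_0\ge0$ is a multiple of $(1-|\omega|^2)^3_+$. For $x\in D$, the divergence theorem on each Voronoi cell gives

$$M_k:=\mathbb E[\omega\mathbf 1_{K=k}]=\sum_{l\ne k}w_{kl}(x_k-x_l),\qquad w_{kl}=w_{lk}\ge0.\tag{4}$$

Here $w_{kl}$ is the integral of $F_0$ over the common face of cells $k$ and $l$, divided by $|x_k-x_l|$.

Suppose that $x$ is an equilibrium with $W,Z$ independent. Choose $\zeta\in\mathbb R^d$ with $\zeta\cdot W=0$ and $-2\eta\,\zeta\cdot Z=1$. Then $\zeta\cdot x_k=1/P(k)$ by (2). Also $\sum_kP(k)M_k=2\eta(mW-Z)$. Hence
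$$1=\sum_kP(k)\,\zeta\cdot M_k=\sum_{k<l}w_{kl}\big(P(k)-P(l)\big)\Big(\frac1{P(k)}-\frac1{P(l)}\Big)\le0,$$
which is absurd.

By Lemma 6, every equilibrium is thus increasing along some direction $u$. Its coordinates form an equilibrium for $\varphi$, so they equal $\xi$. Conversely, each $(\xi_iu)_i$ is an equilibrium by symmetry. In dimension one, Lemma 6 shows that the only equilibria for $\varphi$ are $\xi$ and its reversal $-\xi$.

For the index we use the stability argument of [5]. Label the boundaries between consecutive cells by $J:=\{-L+\frac12,\dots,L-\frac12\}$. Given increasing boundary points $\theta=(\theta_k)_{k\in J}$, let $K(y)$ be the label of the interval containing $y$. Let $Y_i(\theta)$ be the mean of the law $\lambda_i$ with density proportional to $\sigma(i-K(y))\varphi(y)$. At $\bar\theta_k:=\frac12(\xi_{k-1/2}+\xi_{k+1/2})$,

$$\begin{aligned}\frac{\partial Y_i}{\partial\theta_k}&=\frac{\sigma(i-k-\frac12)-\sigma(i-k+\frac12)}{P(i)}\,(\xi_i-\bar\theta_k)\,\varphi(\bar\theta_k)\ge0,\\ \sum_k\frac{\partial Y_i}{\partial\theta_k}&=1+\operatorname{Cov}_{\lambda_i}\!\big(y,\varphi'(y)/\varphi(y)\big)<1.\end{aligned}\tag{5}$$

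The second formula follows by translating all the $\theta_k$ together. The covariance is negative because $\varphi'/\varphi$ is strictly decreasing.

Since $h_i=P(i)(x_i-Y_i)$, we get $\nabla h(\xi)=\operatorname{diag}(P(i))(\mathrm{Id}-R)$, where $R$ is nonnegative with row sums less than $1$. Its determinant is positive, so $\xi$ has index $1$. Reversing the labels gives the same for $-\xi$. $\square$

### 4.4 Proof of Proposition 1(iii)

We perturb $f_0$ by an amount $\delta$ and carry out a Lyapunov–Schmidt reduction to second order. It shows that the direction of any equilibrium is an approximate eigenvector of a real matrix, which we arrange to have no real eigenvalue. In this section, sums over $k$ run over $J$.

**Step 1: the perturbations.** For a unit vector $\nu$, put $\Phi(\nu,\theta):=\mathbb E(\nu\cdot\omega-\theta)_+$. The half-space $\{\nu\cdot\omega>\theta\}$ has mass $q$ and first moment $N$ given by

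$$q=-\partial_\theta\Phi,\qquad N=A\nu+G,\qquad A=\Phi-\theta\,\partial_\theta\Phi,\tag{6}$$

where $G\perp\nu$ is the gradient of $\Phi(\cdot,\theta)$ on the sphere. For $f_0$ we have $\Phi=\Phi_0(\theta)$, with $\Phi_0''=\varphi$.

Let $e\in C_c^\infty(]-1,1[\,;\mathbb R^d)$ be odd. Let $\chi\in C_c^\infty(]-1,1[)$ be even and equal to $1$ near every $\bar\theta_k$. Let $S$ be a symmetric matrix. We claim that for small $\delta>0$ there is a centered log-concave density $f_\delta$ on the unit ball, tending uniformly to $f_0$, with

$$\Phi(\nu,\theta)=\Phi_0(\theta)+\delta\,\nu\cdot e(\theta)+\tfrac12\delta^2\chi(\theta)\,\nu\cdot S\nu.\tag{7}$$

By the range and support theorems for the Radon transform [7, Chapter I], every even function in $C_c^\infty(]-1,1[)$ is the marginal of a smooth radial function compactly supported in the open unit ball. Let $R_0$ have marginal $\chi$. Let $R_j$ have as marginal the compactly supported primitive of the coordinate $e_j$. Set
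$$f_\delta:=f_0+\delta\sum_{j=1}^d\partial_j\Delta R_j+\tfrac12\delta^2\sum_{j,l=1}^dS_{jl}\,\partial_j\partial_lR_0 .$$
The added terms integrate to zero against affine functions. Their marginal along $\nu$ is $\delta\,\nu\cdot e''+\frac12\delta^2(\nu\cdot S\nu)\chi''$, which gives (7). They have compact support in the open ball, where $\nabla^2\log f_0\le-4\,\mathrm{Id}$. So positivity and log-concavity persist for small $\delta$.

We choose $e$ in Step 3 and $S$ in Step 5, independently of $\delta$. Suppose that $f_\delta$ has an equilibrium $x$ along a sequence $\delta\to0$. By parts (i) and (ii), $x$ approaches the sphere $\{(\xi_iu)_i:|u|=1\}$. A bar will denote the value of a scalar quantity on that sphere for $f_0$.

**Step 2: the equations near the sphere.** For $k\in J$, let $u_k$ be the unit vector along $x_{k+1/2}-x_{k-1/2}$, and put $\theta_k:=\frac12u_k\cdot(x_{k+1/2}+x_{k-1/2})$. For small $\delta$, the half-spaces $\{u_k\cdot\omega>\theta_k\}$ are nested within the unit ball. So they coincide *a.s.* with the events $\{K>k\}$.

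Let $q_k,N_k,A_k,G_k$ be the quantities (6) at $(u_k,\theta_k)$. By (7), $G_k=O(\delta)$. Since $K=-L+\sum_k\mathbf 1_{K>k}$ and $K^2=L^2+2\sum_kk\mathbf 1_{K>k}$,

$$W=\sum_kN_k,\quad Z=\sum_kkN_k,\quad m=-L+\sum_kq_k,\quad P(0)=1-\eta L^2-2\eta\sum_kkq_k.\tag{8}$$

In particular $P(s)=P(0)+2\eta ms-\eta s^2$ is determined by $q=(q_k)$. Taking differences in (2), we see that $u_k$ is a positive multiple of
$$W-r_kZ,\qquad r_k:=(k-m)\rho_k,\qquad \rho_k:=\frac{2\eta}{P(0)+\eta(k^2-\frac14)}.$$

By symmetry $\bar m=0$. The numbers $\bar A_k$ and $\bar\rho_k$ are positive and even in $k$. The numbers $\bar\theta_k$ and $\bar r_k$ are odd in $k$ and have the sign of $k$. Put
$$\kappa:=\sum_kk^2>0,\qquad \bar W:=\sum_k\bar A_k,\qquad\Lambda:=\bar W+\sum_kk\bar A_k\bar r_k\ \ge\ \bar W.$$

Let $u:=W/|W|$, and let $\perp$ denote orthogonal projection onto $u^\perp$. Write $Z=|W|(zu+v)$ with $v\perp u$. Then $z$ and $v$ tend to $0$, and $u_k$ is the unit vector along $(1-r_kz)u-r_kv$. Projecting (8) gives

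$$0=\sum_kA_ku_k^\perp+\sum_kG_k^\perp,\qquad |W|\,v=\sum_kkA_ku_k^\perp+\sum_kkG_k^\perp.\tag{9}$$

The second equation reads $(\Lambda+o(1))\,v=O(\delta)$. Hence

$$v=O(\delta),\qquad u\cdot u_k=1+O(\delta^2),\qquad u_k^\perp=-\frac{r_k}{1-r_kz}\,v+O(\delta^3).\tag{10}$$

It follows that $x_i^\perp=O(\delta)$ and $u\cdot N_k=A_k+O(\delta^2)$. By (2) and (8), we obtain $z=\sum_kkA_k/\sum_kA_k+O(\delta^2)$ and

$$\theta=\Theta(A,q)+O(\delta^2),\qquad\Theta_j(A,q):=\eta\sum_{i=j\pm1/2}\frac{\sum_k(i-k)A_k}{P(i)}.\tag{11}$$

**Step 3: the first order, and the choice of $e$.** Identify $\mathbb R^d$ with $\mathbb C^{d/2}$, and put $\alpha:=(1,\dots,1)$ and $\beta:=\mathrm i\alpha$. Dots still denote the real scalar product.

Apply the differential of $\Theta$ at $(\bar A,\bar q)$, coordinate by coordinate, to the vector-valued variation $dA_k=k\alpha+\bar\theta_k\beta$, $dq_k=\beta$. Call the result $(\gamma_j)_{j\in J}$. This variation leaves $\sum_kA_k$ and $P(0)$ unchanged, and $dm=(n-1)\beta$. With $\pi_j:=1/\bar P(j-\frac12)+1/\bar P(j+\frac12)$, we find

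$$\gamma_j=-\eta\kappa\pi_j\,\alpha-\Big(\eta\pi_j\sum_kk\bar\theta_k+2\eta^2(n-1)\bar W\sum_{i=j\pm1/2}\frac{i^2}{\bar P(i)^2}\Big)\beta.\tag{12}$$

In particular $\gamma_{-j}=\gamma_j$. We may therefore choose the odd function $e$ so that

$$e(\bar\theta_k)=k\alpha,\qquad e'(\bar\theta_k)=-\beta-\varphi(\bar\theta_k)\gamma_k\qquad(k\in J).\tag{13}$$

For $f_0$, the map $\theta\mapsto\Theta(A(\theta),q(\theta))$ has coordinates $\frac12(Y_{j-1/2}+Y_{j+1/2})$. By (5), its Jacobian at $\bar\theta$ does not have the eigenvalue $1$. So (6), (7) and (11) give first $\theta-\bar\theta=O(\delta)$, and then
$$(\theta,A,q)=(\bar\theta,\bar A,\bar q)+\delta\,(s,a,b)+O(\delta^2),$$
where $(s,a,b)$ is the unique solution of the linear system
$$s=d\Theta(a,b),\qquad b_k=-\varphi(\bar\theta_k)s_k-u\cdot e'(\bar\theta_k),\qquad a_k=\bar\theta_kb_k+u\cdot e(\bar\theta_k).$$
By (13) and the definition of $\gamma$, this solution is

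$$s_k=u\cdot\gamma_k,\qquad a_k=u\cdot(k\alpha+\bar\theta_k\beta),\qquad b_k=u\cdot\beta.\tag{14}$$

**Step 4: the second order.** From (7), (13) and (14),

$$G_k^\perp=\delta k\,\alpha^\perp-\delta k\,(u\cdot\alpha)\,u_k^\perp+\delta^2\Big[Su-(u\cdot\gamma_k)\big(\beta+\varphi(\bar\theta_k)\gamma_k\big)\Big]^\perp+O(\delta^3).\tag{15}$$

The second equation of (9) now gives $v=\delta\kappa\Lambda^{-1}\alpha^\perp+O(\delta^2)$. Thus each $u_k^\perp$ is a constant multiple of $\delta\alpha^\perp$, up to $O(\delta^2)$.

Below, $S_1,S_2,S_3$ are symmetric matrices that do not depend on $u$, $\delta$ or $S$. We sum (15) over $k$ and use $\sum_kk=0$ and (12). The terms in $(u\cdot\alpha)\alpha$, $(u\cdot\beta)\beta$ and $(u\cdot\gamma_k)\gamma_k$ are collected into $S_1u$. This yields

$$\sum_kG_k^\perp=\delta^2\big[(n-1)Su+S_1u+c_1(u\cdot\alpha)\beta\big]^\perp+O(\delta^3),\qquad c_1:=\eta\kappa\sum_k\pi_k.\tag{16}$$

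Next, $\sum_k\bar A_k\bar r_k=0$, and the $\rho_k$ do not vary at first order. By (14),
$$\begin{aligned}\sum_k\frac{A_kr_k}{1-r_kz}&=\delta\Big[\sum_ka_k\bar r_k-(n-1)(u\cdot\beta)\sum_k\bar A_k\bar\rho_k+\frac{\sum_kka_k}{\bar W}\sum_k\bar A_k\bar r_k^2\Big]+O(\delta^2)\\&=\delta\,(E_0\,u\cdot\alpha+E\,u\cdot\beta)+O(\delta^2),\end{aligned}$$
where $E_0$ is a constant and
$$E:=\sum_k\bar\theta_k\bar r_k-(n-1)\sum_k\bar A_k\bar\rho_k+\frac{\sum_kk\bar\theta_k}{\bar W}\sum_k\bar A_k\bar r_k^2.$$
Insert this expansion, (10) and (16) in the first equation of (9), and divide by $\delta^2$. With $c_2:=\kappa E/\Lambda$, we get

$$\big[(n-1)Su+S_2u+c_1(u\cdot\alpha)\beta-c_2(u\cdot\beta)\alpha\big]^\perp=O(\delta).\tag{17}$$

The linear map in brackets is not symmetric, because $c_1+c_2>0$. To see this, put $\rho_*:=2\eta/(\bar P(0)-\eta/4)$, so that $\bar\rho_k\le\rho_*$. The first and third terms of $E$ are nonnegative, and $\Lambda\ge\bar W$. Hence $E/\Lambda\ge-(n-1)\rho_*$. On the other hand, convexity of $1/y$ gives
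$$\eta\pi_k\ge\frac{2\eta}{\bar P(0)-\eta(k^2+\frac14)}\ge\rho_*.$$
The last inequality is strict for $k\ne0$, and $J$ contains such a $k$ since $n\ge3$. As $J$ has $n-1$ elements, $c_1>\kappa(n-1)\rho_*\ge-c_2$.

**Step 5: the choice of $S$.** With $c:=\frac12(c_1+c_2)>0$, equation (17) becomes $(Bu)^\perp=O(\delta)$, where
$$Bu:=\big((n-1)S+S_3\big)u+c\big[(u\cdot\alpha)\beta-(u\cdot\beta)\alpha\big].$$
Choose $S$ so that $(n-1)S+S_3$ multiplies the $j$-th complex coordinate $u^{(j)}$ by $j$. Then
$$(Bu)^{(j)}=j\,u^{(j)}+\mathrm i\,c\,g,\qquad g:=\sum_{l=1}^{d/2}u^{(l)}.$$
Suppose $Bu=\lambda u$ with $\lambda$ real. The imaginary part of the Hermitian product with $u$ gives $c|g|^2=0$. So $g=0$ and $(j-\lambda)u^{(j)}=0$ for all $j$. At most one coordinate of $u$ is then nonzero, and $g=0$ forces $u=0$.

Thus $B$ has no real eigenvalue, and $|Bu-(u\cdot Bu)u|$ has a positive minimum on the unit sphere. This contradicts $(Bu)^\perp=O(\delta)$. So $f_\delta$ has no equilibrium for small $\delta>0$. $\square$

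### 4.5 Proposition 1 in the two-neighbor case

Here $I=\{-1,0,1\}$. With $p_k:=\mathbb P(K=k)$, equation (1) reads
$$x_0=0,\qquad(1-p_{-1})\,x_1=-M_{-1},\qquad(1-p_1)\,x_{-1}=-M_1.$$
At an equilibrium, $x_{\pm1}\cdot\omega>0$ on $\{K=\pm1\}$. Hence $p_{\pm1}<1$, the weights are conditional means of $\omega$, and $x_1\cdot x_{-1}\le0$.

(i) Pass to the limit as in Section 4.2, assuming also that $x^r_{\pm1}/|x^r_{\pm1}|\to\nu_\pm$. Since $\mu$ has a density, $\nu_\pm\cdot\omega>0$ *a.s.* on $\{K=\pm1\}$. So $p_{\pm1}<1$, and $M_{\pm1}=0$ only if $p_{\pm1}=0$.

Suppose $x_1=0$. Then $p_{-1}=0$, and there are two cases.

- If $x_{-1}\neq0$, then $x_{-1}\cdot\omega>\frac12|x_{-1}|^2$ with positive probability, because $x_{-1}$ is a conditional mean. On this event $K=-1$, a contradiction.
- If $x_{-1}=0$, then $K=0$ *a.s.* Before the limit, $x_1^r\cdot\omega\le\frac12|x_1^r|^2$ whenever unit $0$ wins. So $\nu_+\cdot\omega\le0$ *a.s.*, which is impossible for a centered density.

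Thus $x_1\ne0$, and likewise $x_{-1}\neq0$. Since $x_1\cdot x_{-1}\le0$, we have $x\in D$.

(ii) By (4), $(w_{1,0}+w_{1,-1})\,x_1=(w_{1,-1}-1+p_1)\,x_{-1}$. If $x_1$ and $x_{-1}$ were independent, both $w$'s would vanish and $p_1$ would equal $1$. So the weights are collinear and ordered. The rest of Section 4.3 is unchanged.

(iii) Keep Step 1 and the notation $u_k,\theta_k,q_k,N_k,A_k,G_k$, writing $\pm$ for $k=\pm\frac12$. Now $x_1=N_-/q_-$ and $x_{-1}=-N_+/(1-q_+)$. Hence $u_\pm=N_\mp/|N_\mp|$, and $|N_\pm|=A_\pm+O(\delta^2)$. So (11) holds with
$$\Theta_+:=\frac{A_-}{2q_-},\qquad\Theta_-:=-\frac{A_+}{2(1-q_+)}.$$
Let $u$ be the unit vector along $u_++u_-$, and define $v$ by $u_\pm^\perp=\pm v$. Projecting $|N_\mp|u_\pm=A_\mp u_\mp+G_\mp$ gives

$$G_\pm^\perp=\mp(|N_\pm|+A_\pm)\,v.\tag{18}$$

In particular $v=O(\delta)$. Step 3 applies to this $\Theta$. It gives $\gamma_+=\gamma_-$, equal to $-\frac{\bar\theta_+}{2\bar A_+}\alpha$ plus a multiple of $\beta$.

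By (15) and (18), $v=-\delta\alpha^\perp/(4\bar A_+)+O(\delta^2)$. So (16) holds with $c_1=\bar\theta_+/\bar A_+$. By (18) and (14), we also have
$$G_+^\perp+G_-^\perp=-2(A_+-A_-)\,v+O(\delta^3)=\delta^2\,\frac{u\cdot\alpha+2\bar\theta_+\,u\cdot\beta}{2\bar A_+}\,\alpha^\perp+O(\delta^3).$$
Comparing the two expressions gives (17) with $c_1=c_2=\bar\theta_+/\bar A_+>0$. Step 5 concludes. $\square$

### 4.6 Proof of Corollary 5

(a) Put $\tau_T:=\sum_{t\le T}\varepsilon_t$. Let $Q_T$ be the random law that gives mass $\varepsilon_t/\tau_T$ to $(\omega^t,K^t)$, for $t\le T$.

We have $\sum_t\varepsilon_t^2/\tau_t^2\le\sum_t\varepsilon_t/\tau_t^2<\infty$. So for every continuous $\psi$, the series $\sum_t\varepsilon_t\tau_t^{-1}\big(\psi(\omega^t)-\int\psi\,d\mu^*\big)$ converges *a.s.* By Kronecker's lemma, applied to a countable dense family of $\psi$, the first marginal of $Q_T$ *a.s.* converges weakly to $\mu^*$.

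Fix such an outcome, and suppose that $X^t\to x$. Every weak limit point $Q$ of $(Q_T)$ is then the law of an assignment for $x$. Moreover,
$$\int\sigma(i-k)(\omega-x_i)\,dQ(\omega,k)=\lim_T\frac{X_i^T-X_i^0}{\tau_T}=0.$$
So $x$ is balanced, and $x\notin D$ by Theorem 4. In the parabolic case, Lemma 6 shows that $x$ is the collapsed state.

(b) The empirical laws *a.s.* converge weakly to $\mu^*$, so Theorem 4 applies to them for large $T$. A fixed point of the batch algorithm is a solution of (1) for the empirical law. $\square$

## 5 Conclusion.

Under $(\mathcal P)$, these results determine how far the existence and uniqueness statements of [1] extend in the dimension of the stimuli. For odd $d\ge3$, existence survives and needs no log-concavity, while uniqueness already fails for $f_0$. For even $d$, including the string in the unit square, existence fails on a weakly open set of laws that contains positive, strictly log-concave densities.

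The proofs rely on the form of $\sigma$. We do not know whether the same dichotomy holds for Gaussian neighborhood functions, or for long strings with a narrow neighborhood. We have also not excluded convergence to a state with coinciding weights in Corollary 5(a).
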